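# How Many MSVCR Machines Are Needed for Bayes-Consistent Multi-class Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class support vector classification and regression (MSVCR) trains one machine for each of the $k(k-1)/2$ pairs of classes. In the formulation of Dong, Chen and Zhang, a machine uses a hinge loss of weight $C_1$ on its two classes and a squared loss of weight $C_2$ on the others. We ask how many machines are needed to recover the Bayes rule, and show that the answer is governed by $c=C_1/(2C_2)$. For machines attached to pairs there is an abrupt transition: any spanning tree of $k-1$ pairs suffices when $c\le1$, and no pair can be omitted when $c>1$. For $c>1$ and machines that may group the classes arbitrarily, the minimum number is $k+\min\{c,k\}^2$ up to logarithmic factors. The lower bound holds for every decoder and rests on a localized plank lemma. The upper bound comes from a two-level random construction.

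**Keywords:** multi-class classification, support vector classification and regression, Bayes consistency, output codes, plank problem.

## 1. Introduction

Decomposition methods solve a $k$-class problem by training several real-valued machines and decoding their outputs. In the output codes of Allwein et al. [3], each machine labels the classes by $+1$, $-1$ or $0$ and ignores those labeled $0$. The MSVCR method of Angulo et al. [4] instead regresses these classes to zero. Dong et al. [9] studied its generalization from dependent samples. Dong, Chen and Zhang [8] added multiple kernels and two-stage sampling, and analyzed a loss that combines a hinge term with a squared term.

The analysis in [8] concerns the excess surrogate error of one machine, and leaves open whether the machines together recover the multi-class Bayes rule. Its algorithm lowers the cost of each machine, but keeps all $k(k-1)/2$ of them.

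Related questions have been studied for other losses. Ramaswamy et al. [17] gave conditions for the consistency of output codes with binary surrogates. Ramaswamy and Agarwal [16] proved that a consistent convex surrogate needs at least $k-1$ real outputs. Zeng and Zhang [20] estimated class probabilities by comparing each class with one baseline class. Kumoi [12] characterized the binary codes on which product decoding is consistent. These results do not locate the number of MSVCR machines between $k-1$ and $k(k-1)/2$. This leads to the following question:

*Since every MSVCR machine also sees the remaining classes, how many machines does the Bayes rule require?*

We answer it for every choice of the weights. To our knowledge the following results are new.

- The sets of pairs that give a consistent method are characterized exactly. Their minimum size jumps from $k-1$ to $k(k-1)/2$ at $C_1=2C_2$. For trees, an explicit inequality converts surrogate bounds into misclassification bounds.
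- For arbitrary ternary labelings, the minimum number of machines is determined up to logarithmic factors, uniformly in $k$ and $c$. It is $(1+o(1))k$ until $c$ is nearly $\sqrt k$, and nearly quadratic once $c$ is of order $k$.

Section 2 describes the machines and Section 3 gives two algorithms. Section 4 states the main results, Section 5 illustrates the transition, and Section 6 concludes. The proofs are in the appendices.

## 2. MSVCR learning machine

Let $k\ge3$ and $[k]=\{1,\dots,k\}$, and let $\rho$ be a distribution on $X\times[k]$. Write $\Delta\subset\mathbb R^k$ for the probability simplex and $p(x)\in\Delta$ for the conditional class probabilities. The misclassification error is $\mathcal R$, and the Bayes error is $\mathcal R^*$. The loss analyzed in [8] is

$$V(y,t)=C_1(1-yt)_+\mathbf 1_{\{y\ne0\}}+C_2t^2\mathbf 1_{\{y=0\}},\qquad C_1,C_2>0 .$$

We treat this loss only, and not the $\varepsilon$-insensitive program that also appears in [4,8]. Put $c=C_1/(2C_2)$.

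A *machine* is a vector $a\in\{-1,0,1\}^k$, with generalization error $\mathcal E_a(f_a)=E\,V(a_y,f_a(x))$. A *code* $\mathcal A$ is a set of machines. The total excess error of $f=(f_a)_{a\in\mathcal A}$ is

$$\mathcal E_{\mathcal A}(f)=\sum_{a\in\mathcal A}\big(\mathcal E_a(f_a)-\inf\mathcal E_a\big),$$

where the infimum is over measurable functions. A graph $G$ on $[k]$ gives the *pair code* $\{e_i-e_j:ij\in G,\ i<j\}$. For its outputs we write $t_{ij}$ and $t_{ji}=-t_{ij}$. Classical MSVCR uses the complete graph.

Clipping an output to $[-1,1]$ does not increase $V$, so all outputs are taken in this interval. Define $z_a(v)=\sum_{l:a_l=0}v_l$. Up to a term independent of $t$, the conditional error of machine $a$ is

$$C_2\big(z_a(p)t^2-2c\langle a,p\rangle t\big).$$

We call $t\in[-1,1]^{\mathcal A}$ *optimal for $p$* if each coordinate minimizes this expression. Thus

$$t_a=\operatorname{clip}\big(c\langle a,p\rangle/z_a(p)\big)\quad\text{if }z_a(p)>0.\tag{1}$$

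If $z_a(p)=0$, then $t_a=\operatorname{sgn}\langle a,p\rangle$, except that $t_a$ is arbitrary when $\langle a,p\rangle=0$. In all cases optimality is equivalent to

$$\big(c\langle a,p\rangle-t_az_a(p)\big)(t'-t_a)\le0\quad\text{for all }a\in\mathcal A,\ t'\in[-1,1].\tag{2}$$

Condition (2) is closed in $(p,t)$ and, for fixed $t$, defines a convex set of $p$. For $|t_a|<1$ it says that $c\langle a,p\rangle=t_az_a(p)$. We call $a$ *saturated* at $p$ if $c|\langle a,p\rangle|>z_a(p)$. A saturated machine does not react to small changes in $p$.

Below, $K$ and $\kappa$ denote positive absolute constants whose values may change. Constants with subscripts are fixed, and all implied constants are absolute.

## 3. Algorithms and Algorithmic complexity

### 3.1. Tree and grouped MSVCR algorithms

**Algorithm 1: Tree MSVCR** (for $c\le1$)

*Input:* a spanning tree on $[k]$, its trained pair machines $f_{ij}$, and a point $x$. *Output:* a class.

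1. For every edge, set $\tau_{ij}=\operatorname{clip}(f_{ij}(x)/c)$.
2. Traverse the tree to find $v>0$, unique up to scale, with $(1+\tau_{ij})v_i=(1-\tau_{ij})v_j$ on every edge.
3. Return the first class that minimizes $v_l$.

If some $|\tau_{ij}|=1$, use $(1-\eta)\tau$ with $\eta\downarrow0$. The returned class is eventually constant, because the ratios $v_i/v_j$ are rational functions of $\eta$.

For the second algorithm, let $\epsilon\le1/100$ be the constant of Lemma 3, and set

$$w=\frac1{24c},\quad\lambda=\epsilon w,\quad d=2\lceil1/\lambda\rceil+4,\quad N=2^{12}d,\quad R=\lceil\log_2k\rceil+1 .$$

A *random label* is the difference of two independent Bernoulli$(1/16)$ variables. The constants $K_1,K_2$ are fixed in Appendix A.

**Algorithm 2: Grouped MSVCR code** (for $1<c\le k$)

*Input:* $k$ and $c$. *Output:* a code.

1. Take $e_1,\dots,e_k$, and $\lceil K_2c^2\ln^2k\rceil$ vectors whose entries are independent random labels.
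2. Draw $R$ independent partitions of $[k]$. Each assigns every class independently and uniformly to one of $N$ buckets.
3. For each partition and each $M\in\{1,2,4,\dots\}$ with $M\le K_1c$, draw $\lceil K_2c^2\ln^3k/M\rceil$ independent *batches* as follows.
   - Draw a *frame*. Declare each bucket *split* independently with probability $1/2$. Give every class in a split bucket its own random label. Choose one of the $N$ buckets, $B^*$, uniformly.
   - Complete the frame $\lceil M\ln(100c)\rceil$ times independently. A *completion* gives each unsplit bucket one random label, shared by all its classes.
   - For each completion $a$, add the vectors $a^+$ and $a^-$ obtained by overwriting its entries on $B^*$ with $+1$ and with $-1$.
4. If more than $k(k-1)/2$ vectors were produced, counting repetitions, return the complete pair code instead.

### 3.2. Explanations of algorithms

**(i) Comparison with pairwise coupling [11,20].** Those methods combine estimates of $p_i/(p_i+p_j)$. When $c\le1$ and $p_i,p_j<1/2$, formula (1) shows that one MSVCR machine determines $(1-2p_i)/(1-2p_j)$. Algorithm 1 applies the coupling idea to these ratios.

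**(ii) Comparison with probability-based output codes [12,17].** A binary machine that estimates the probability of a set of classes supplies a linear equation for $p$ at every input. An MSVCR machine supplies only an inequality when it saturates, and the set of saturated machines depends on $p$. As $c\to\infty$, the zero classes lose their weight and one approaches the hinge-loss codes of [3].

**(iii) Comparison with saturated measurements [1,2,10].** These works recover a vector from clipped linear measurements. In particular, Alharbi et al. [2] characterize recovery by a spanning property of the unsaturated measurements, and our proofs use the same principle. Here the measurement vectors must be ternary, the clipping level $z_a(p)/c$ depends on the unknown, and only a largest coordinate is required.

### 3.3. Algorithmic complexity

With the cost $O(m^3)$ per machine on $m$ samples used in [8], classical MSVCR costs $O(k^2m^3)$. Training for Algorithm 1 costs $O(km^3)$. Algorithm 2 has $O(\ln^2k)$ choices of a partition and a size $M$, and each contributes $O(c^2\ln^4k)$ machines. It therefore returns at most $k+Kc^2\ln^6k$ machines. Its constants are large, and we claim no efficient decoder for it.

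## 4. Estimating the Number of Machines

**Definition 1.** *A code $\mathcal A$ is consistent if there is a Borel decoder $\phi:[-1,1]^{\mathcal A}\to[k]$ such that, for every $\rho$ and every sequence $f^{(n)}$,*

$$\mathcal E_{\mathcal A}(f^{(n)})\to0\quad\Longrightarrow\quad\mathcal R(\phi\circ f^{(n)})\to\mathcal R^* .$$

*The minimum size of a consistent code is denoted by $L(k,c)$.*

**Theorem 1.** *Let $G$ be a graph on $[k]$.*

*(a) If $c\le1$, its pair code is consistent if and only if $G$ is connected. For the code $\mathcal A$ of a spanning tree of diameter $D$, the decoder $\phi$ of Algorithm 1 satisfies*

$$\mathcal R(\phi\circ f)-\mathcal R^*\le\frac2c\sqrt{\frac{D\,\mathcal E_{\mathcal A}(f)}{C_2}} .\tag{3}$$

*(b) If $c>1$, its pair code is consistent if and only if $G$ is complete.*

**Corollary 1.** *Let $C_1=C_2=1$. Suppose that each machine of a star has excess error at most $\varepsilon_m$ with probability at least $1-\delta/(k-1)$. Then, with probability at least $1-\delta$, Algorithm 1 has excess misclassification error at most $4\sqrt{2(k-1)\varepsilon_m}$.*

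**Theorem 2.** *If $c\le1$, then $L(k,c)=k-1$. There are absolute constants $\kappa,K>0$ such that, for all $k\ge3$ and $c>1$,*

$$\max\Big\{k-1,\ \kappa\frac{\min\{c,k\}^2}{\ln^2k}\Big\}\le L(k,c)\le\min\Big\{\binom k2,\ k+Kc^2\ln^6k\Big\}.$$

**Corollary 2.** *For fixed $\gamma\ge0$ and $k\to\infty$,*

$$L(k,k^\gamma)=\begin{cases}(1+o(1))k,&\gamma<1/2,\\ k^{2\gamma+o(1)},&1/2\le\gamma\le1,\\ k^{2-o(1)},&\gamma>1.\end{cases}$$

The proofs are given in Appendix B.

**Remark 1.** Corollary 1 places no condition on the kernels or on the sampling scheme. It does require real-valued outputs. The decision function of [8] replaces outputs below a fixed threshold $\varepsilon_0>0$ in absolute value by zero. By (1), all optimal pair machines then return zero near the uniform vector, so the Bayes class cannot be recovered from them.

**Remark 2.** Suppose that the two terms of $V$ are averaged separately over their own samples, as the slack terms in [8] are. For balanced classes, a pair machine then has $c=(k-2)/4$. A tree suffices for $k\le6$, and every pair is needed for $k\ge7$.

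## 5. Numerical Illustration

Take $k=3$ and the tree with edges $13$ and $23$. The vectors $p=(0.52,0.48,0)$ and $p'=(0.48,0.52,0)$ have different Bayes classes. Table 1 gives the exact outputs from (1). In its last row, no decoder can distinguish the two vectors.

**Table 1.** Optimal outputs $(t_{13},t_{23})$

| $c$ | at $p$ | at $p'$ |
|---|---|---|
| $1/2$ | $(13/24,\ 6/13)$ | $(6/13,\ 13/24)$ |
| $1$ | $(1,\ 12/13)$ | $(12/13,\ 1)$ |
| $11/10$ | $(1,\ 1)$ | $(1,\ 1)$ |

## 6. Conclusions

The squared term of the MSVCR loss carries enough information to replace all pairs by a spanning tree, precisely when $C_1\le2C_2$. Beyond this threshold every pair is indispensable, but grouping the classes reduces the number of machines to $k+\min\{c,k\}^2$ up to logarithmic factors, and no code does better. The exact logarithmic factors remain open, as does an explicit grouped code with an efficient decoder.

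## Appendix A

We first collect the tools, and then prove one proposition for each side of Theorem 2.

**Lemma 1.** *(a) If some $t$ is optimal for two vectors with disjoint sets of largest coordinates, the code is inconsistent.*

*(b) The code is consistent if there are closed sets $\Gamma_1,\dots,\Gamma_k\subset[-1,1]^{\mathcal A}$ such that*

- *(i) every $t$ that is optimal for some $p$ lies in some $\Gamma_j$;*
- *(ii) if $t\in\Gamma_j$ is optimal for $p$, then $j\in\arg\max p$.*

**Proof:** For (a), let $p(x)$ be constant and $f\equiv t$. The excess error is zero for both vectors, and $\phi(t)$ is wrong for one of them.

For (b), let $\phi(t)$ be the first index of a nearest $\Gamma_j$. Suppose $\mathcal E_{\mathcal A}(f^{(n)})\to0$. Every subsequence has a further subsequence along which the conditional excess error tends to zero for almost every $x$. Fix such an $x$, and suppose that $\phi(f^{(n)}(x))=j$ infinitely often. A limit point $t$ of these outputs is optimal for $p(x)$. By (i), for these $n$,

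$$\operatorname{dist}(f^{(n)}(x),\Gamma_j)\le\|f^{(n)}(x)-t\|_2 .$$

Hence $t\in\Gamma_j$, and $j$ is a Bayes class by (ii). Dominated convergence completes the proof. ∎

**Lemma 2.** *(a) [5,7] Let a family of events in a finite probability space induce at most $\Pi(n)$ subsets on any $n$ points. If $n\ge8/q$, the probability that $n$ independent samples miss some event of the family of probability at least $q$ is at most $2\Pi(2n)2^{-qn/2}$.*

*(b) [15,18] Any $n$ polynomials of degree at most two in $r$ real variables have at most $(Kn)^r$ sign patterns in $\{-,0,+\}^n$.*

**Lemma 3.** *Let $\beta_r\ge0$ with $\sum\beta_r\le1$, and let $\zeta_r$ be independent random labels. Put $W=\sum\zeta_r\beta_r$, $W'=\sum|\zeta_r|\beta_r$ and $v=\|\beta\|_2$.*

*(a) For $0<\delta\le1$, we have $P\{|W|\le\delta,\ W'\le1/4\}\ge\delta/8$.*

*(b) There are absolute constants $\epsilon,\kappa_1\in(0,1/100]$ such that, if $0<w\le1$, $\max\beta_r\le\epsilon w$ and $|t|\le4v$, then*

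$$P\{|W-t|\le w,\ W'\le1/4\}\ge\kappa_1w/(v+w).$$

**Proof:** (a) Write $W=S-S'$, where $S,S'$ are the two independent Bernoulli sums. Each lies in $[0,1/8]$ with probability at least $1/2$, by Markov's inequality. Partition this interval into at most $2/\delta$ intervals of length at most $\delta$. By Cauchy–Schwarz, $S$ and $S'$ fall in the same one with probability at least $\delta/8$. In that case $|W|\le\delta$ and $W'\le S+S'\le1/4$.

(b) The variance of $W$ is $15v^2/128$. If $v\le w/8$, Chebyshev's inequality gives $P\{|W-t|\le w\}\ge1/2$. If $v>w/8$, then $[t-w,t+w]\subset[-12v,12v]$. A centered Gaussian of the same variance gives this interval probability at least $\kappa w/v$. The Berry–Esseen error is at most $K\sum\beta_r^3/v^3\le K\epsilon w/v$. Thus, for an absolute $\kappa_1$ and all small $\epsilon$, both cases give

$$P\{|W-t|\le w\}\ge2\kappa_1w/(v+w).$$

Finally, $EW'\le1/8$ and $\operatorname{Var}W'\le v^2\le\epsilon w$, so $P\{W'>1/4\}\le64\epsilon w$. Since $v+w\le2$, it suffices to take $\epsilon\le\kappa_1/128$. ∎

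The next lemma is the usual list-recovery property of a random code.

**Lemma 4.** *With probability at least $1-2^{-N}$, the partitions of Algorithm 2 have the following property. However one marks at most $d$ buckets in each partition, fewer than $N$ classes lie in marked buckets in at least $R/4$ partitions.*

**Proof:** For a fixed marking, each class does so independently, with probability at most $2^R(d/N)^{R/4}=4^{-R}$. A union bound over markings and sets of $N$ classes gives $2^{NR}k^N4^{-RN}\le2^{-N}$. ∎

The following plank lemma charges each hyperplane the reciprocal of its offset, and leaves one coordinate unchanged. Its proof combines Bang's extremal argument [6] with a change of norm in the manner of Lewis [13]. Bang's argument was used for a different discrete covering problem in [19].

**Proposition 1.** *Consider a finite list of pairs $(a,h_a)\in\{-1,0,1\}^n\times\mathbb Z$ with*

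$$\sum_a\frac1{\max\{1,|h_a|\}}\le\frac n2 .$$

*There are $j\in[n]$ and $\xi\in\mathbb R^n$, with $\xi_j=0$ and $\|\xi\|_2\le1/2$, such that $|h_a+\langle a,\xi\rangle|\ge1/32$ whenever $a_j\ne0$.*

**Proof:** Call a pair *near* if $|h_a|\le1$, and *far* otherwise. Let $U$ be the orthogonal complement of the near vectors.

*Step 1: a norm and a coordinate.* For weights $\omega_a\in[0,1]$, define

$$\|y\|_\omega^2=\|y\|_2^2+\sum_{a\text{ far}}\omega_a\langle a,y\rangle^2,\qquad\|g\|_*=\max\{\langle g,y\rangle:y\in U,\ \|y\|_\omega\le1\}.$$

The seminorm $\|\cdot\|_*$ depends continuously on the weights. By Brouwer's theorem they can be chosen so that

$$\omega_a|h_a|=1/\max\{1,\|a\|_*^2\}\quad\text{for every far }a.\tag{4}$$

Summing the definition of $\|y\|_\omega^2$ over an $\omega$-orthonormal basis of $U$ gives

$$\dim U=\sum_j\|e_j\|_*^2+\sum_{a\text{ far}}\omega_a\|a\|_*^2 .$$

The codimension of $U$ is at most the number of near pairs, and $\omega_a\|a\|_*^2\le1/|h_a|$ by (4). Hence $\sum_j\|e_j\|_*^2\ge n/2$. Fix $j$ with $\|e_j\|_*^2\ge1/2$. Also $\|e_j\|_*\le1$, since $\|y\|_2\le\|y\|_\omega$.

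*Step 2: an extremal point.* Put $a'=a-a_je_j$ and $\ell_a(y)=h_a+\langle a',y\rangle$. Minimize

$$F(y)=\|y\|_\omega^2-\frac{y_j}4-\sum_{a\text{ far}}\omega_a|h_a|\big(-\operatorname{sgn}(h_a)\ell_a(y)\big)_+$$

over $y\in U$ with $\|y\|_\omega\le1$. On this ball $|y_j|\le1\le|h_a|/2$ for far $a$, so

$$\big(-\operatorname{sgn}(h_a)\ell_a(y)\big)_+\le\big(|\langle a,y\rangle|-|h_a|/2\big)_+\le\frac{\langle a,y\rangle^2}{2|h_a|}.$$

Therefore $F(y)\ge\frac12\|y\|_\omega^2-\frac14y_j$. On the other hand, dropping the sum shows that $\min F\le-\|e_j\|_*^2/64\le-1/128$. A minimizer $y$ thus satisfies

$$1/32\le y_j\le\|y\|_\omega\le1/2 .$$

Set $\xi=y-y_je_j$, so that $\|\xi\|_2\le 1/2$ and $h_a+\langle a,\xi\rangle=\ell_a(y)$. For a near pair with $a_j\neq0$, this value is $h_a-a_jy_j$. Its absolute value is at least $1/32$, because $h_a$ is an integer.

*Step 3: the far pairs.* Suppose that $a$ is far and $|\ell_a(y)|<1/32$. Then $|\langle a',y\rangle|\ge1$, so $\alpha:=\|a'\|_*\ge2$. Since $\|a\|_*\le\alpha+1\le3\alpha/2$, equation (4) gives $\omega_a|h_a|\ge4/(9\alpha^2)$.

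Choose $v\in U$ with $\langle a',v\rangle=1/9$ and $\|v\|_\omega=1/(9\alpha)$. Both $y+v$ and $y-v$ lie in the ball. Every term subtracted in the sum defining $F$ is convex. Keeping only the second difference of the term for $a$, we obtain

$$0\le F(y+v)+F(y-v)-2F(y)\le\frac2{81\alpha^2}-\frac4{9\alpha^2}\Big(\frac19-|\ell_a(y)|\Big).$$

This gives $|\ell_a(y)|\ge1/18$, a contradiction. ∎

In the next proposition, $b$ is the distribution of the remaining classes when classes $i$ and $j$ are tied, and $u$ is a perturbation that breaks the tie.

**Proposition 2.** *Suppose that Algorithm 2 does not return the pair code in its last step. With probability at least $1/2$, its code has the following property. Let $i\ne j$, and let $b\in\Delta$ satisfy $b_i=b_j=0$. Let $u\in\mathbb R^k$ satisfy $u_i\ne u_j$ and be supported on $\{i,j\}\cup\{l:b_l\ge1/(c+1)\}$. Then some machine $a$ satisfies*

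$$a_i=1,\quad a_j=-1,\quad z_a(b)>0,\quad2c|\langle a,b\rangle|\le z_a(b),\tag{5}$$

$$\langle a,u\rangle z_a(b)\ne\langle a,b\rangle z_a(u).\tag{6}$$

**Proof:** We replace $b$ by a sparse vector. The resulting error will be the same for all completions in a batch, and one of the completions will cancel it.

Put $\nu=\lceil32N\ln k\rceil$ and $\Lambda=2N+\nu=O(c\ln k)$. A *test* is a tuple $(i,j,\hat b,u)$ with $\hat b\in\Delta$, $\hat b_i=\hat b_j=0$ and $u_i\ne u_j$, in which $\hat b$ and $u$ each have at most $\Lambda$ nonzero entries. Every $u$ in the statement has at most $c+3\le\Lambda$ nonzero entries. Fix partitions with the property of Lemma 4.

*Step 1: a single random vector.* Say that a vector *passes* a test if it satisfies (5) and (6) with $\hat b$ in place of $b$. Draw its entries as independent random labels. By Lemma 3(a), with probability at least $\kappa/c$,

$$a_i=1,\quad a_j=-1,\quad|\langle a,\hat b\rangle|\le w,\quad z_a(\hat b)\ge3/4 .$$

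These conditions imply (5). Negating all entries outside $\{i,j\}$ preserves both the distribution and these conditions. For a vector and its image, the values of $\langle a,u\rangle z_a(\hat b)-\langle a,\hat b\rangle z_a(u)$ sum to $2(u_i-u_j)z_a(\hat b)\ne0$. So at least one of them passes, and the passing probability is at least $\kappa/c$.

*Step 2: a single batch.* Fix a partition and a test. Call a bucket $B$ *light* if it contains neither $i$ nor $j$ and its mass $\hat b(B)$ is at most $\lambda$. At most $d/2$ buckets are not light. Set

$$\sigma^2=\sum_{B\text{ light}}\hat b(B)^2\le\lambda,\qquad\Theta=w\mathbb Z\cap[-\sigma,\sigma].$$

A completion $a$ *serves* $\theta\in\Theta$ if

$$a_i=1,\quad a_j=-1,\quad|\langle a,\hat b\rangle-\theta|\le2w,\quad z_a(\hat b)\ge1/2,\quad\langle a,u\rangle\ne0 .$$

A batch *passes* the test if $B^*$ is light and has positive mass, and every $\theta\in\Theta$ is served by one of its completions.

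**Claim.** *Suppose that $u$ vanishes on the light buckets, and that at least $d/2$ light buckets have positive mass. Then, for one of the sizes $M$, a batch passes with probability at least $\kappa M/(c\ln k)$.*

Let $E_0$ be the event that the frame has the following three properties:

- the buckets containing $i$ and $j$ are split, with $a_i=1$ and $a_j=-1$;
- $B^*$ is light and has positive mass;
- the sum $v^2$ of $\hat b(B)^2$ over the unsplit light buckets is at least $\sigma^2/2$.

These properties are independent. The second has probability at least $2^{-13}$, and the third has probability at least $1/2$ by symmetry. Hence $P(E_0)\ge\kappa$.

A *cell* is a class in a split bucket or a whole unsplit bucket, so each cell receives one label. Call the unsplit light buckets *fine*. Call all other cells, except $\{i\}$ and $\{j\}$, *coarse*. Put $\delta=\sigma+w\le1$. For one completion, let $E_1$ be the event that

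- the contribution $W_0$ of the coarse cells to $\langle a,\hat b\rangle$ satisfies $|W_0|\le\delta$;
- the coarse cells with nonzero labels have total mass at most $1/4$;
- $\langle a,u\rangle\ne0$.

On $E_0$, the value $\langle a,u\rangle$ is $u_i-u_j$ plus a linear form in the coarse labels. Lemma 3(a) and negation of the coarse labels give $P(E_0\cap E_1)\ge\kappa\delta$.

Condition on the frame and the coarse labels, and suppose that $E_0\cap E_1$ holds. For each $\theta\in\Theta$, the number $\theta-W_0$ is within $w$ of a number $t$ with $|t|\le2\sigma\le4v$. Apply Lemma 3(b) to the fine cells, noting that $v\le\sigma$. It shows that the completion serves $\theta$ with conditional probability at least $\kappa_1w/\delta$. Given only the frame, each $\theta$ is therefore served with probability at least

$$\psi=\mathbf 1_{E_0}\,P(E_1\mid\text{frame})\,\kappa_1w/\delta .$$

Here $0\le\psi\le1$ and $E\psi\ge\kappa_2/c$ for an absolute $\kappa_2\in(0,1]$.

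Take $K_1=4/\kappa_2$. Summing over the $O(\ln k)$ sizes used in Algorithm 2,

$$\psi\le\frac{\kappa_2}{2c}+\sum_M\frac2M\mathbf 1_{\{\psi\ge1/M\}} .$$

So $P\{\psi\ge1/M\}\ge\kappa M/(c\ln k)$ for some $M$. For such a frame, the probability that some $\theta$ is served by no completion is at most $|\Theta|/(100c)\le1/2$. This proves the claim.

*Step 3: all tests at once.* There are at most $k^{2\Lambda+O(1)}$ choices of $i$, $j$, the two supports and $\Theta$. Fix them. Whether a given vector or batch passes is then determined by the signs of $k^{O(1)}$ polynomials of degree at most two in at most $2\Lambda$ variables. By Lemma 2(b), the passing events satisfy

$$\ln\Pi(2n)=O(\Lambda\ln(kn)).$$

Apply Lemma 2(a) to the independent vectors with $q=\kappa/c$. Apply it also to the batches of each partition and size, with $q=\kappa M/(c\ln k)$. In each case the sample size $n$ satisfies

$$qn\ge\kappa K_2\Lambda\ln k,\qquad\ln n\le\ln K_2+O(\ln k).$$

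For a large absolute $K_2$, the $O(\ln^2k)$ failure probabilities sum to less than $1/4$. We may thus assume two things. Every test is passed by a drawn vector. For every partition, every test satisfying the hypotheses of the claim is passed by a drawn batch.

This already proves the proposition for $b$ with fewer than $N$ nonzero entries. From now on, $b$ has at least $N$.

*Step 4: choosing a partition.* Define light buckets using $b$. Call a partition *poor* if at most $d$ of its buckets have positive mass. Fewer than $R/4$ partitions are poor, since otherwise marking their positive buckets would contradict Lemma 4.

Let $S$ be the set of classes that lie in non-light buckets in at least $R/4$ partitions. Lemma 4 gives $|S|<N$, so $\mu=b([k]\setminus S)>0$. Each class outside $S$ lies in a light bucket in more than $R/2$ partitions that are not poor. By averaging, one such partition has total light mass at least $\mu/2$. Fix it. It has at least $d/2$ light buckets of positive mass, and Cauchy–Schwarz gives

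$$\sigma^2=\sum_{B\text{ light}}b(B)^2\ge\mu^2/(4N).\tag{7}$$

Moreover, $u$ vanishes on its light buckets, because $\lambda<1/(c+1)$.

*Step 5: sparsifying.* We use Maurey's sampling method [14] within each bucket. Keep $b$ unchanged on $S$. If $\mu_B=b(B\setminus S)>0$, draw $n_B=\lceil\nu\mu_B/\mu\rceil$ independent classes from $b$ conditioned on $B\setminus S$, and give each draw mass $\mu_B/n_B$.

The resulting $\hat b$ has at most $\Lambda$ nonzero entries and the same bucket masses as $b$. The squared masses of the draws sum to at most $\mu^2/\nu$. For $g\in[-1,1]^k$, Hoeffding's inequality and (7) give

$$P\{|\langle g,b-\hat b\rangle|>\sigma\}\le2e^{-\nu/(8N)}\le2k^{-4}.$$

There are at most $k^2$ completions, and $4k^{-2}<1$. Hence some outcome $\hat b$ satisfies

$$|\langle a,b-\hat b\rangle|\le\sigma,\qquad|z_a(b-\hat b)|\le\sigma\quad\text{for every completion }a.\tag{8}$$

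*Step 6: cancelling the error.* The test $(i,j,\hat b,u)$ satisfies the hypotheses of the claim, so some batch passes it. Its completions agree on split buckets and are constant on unsplit ones. Since $b-\hat b$ sums to zero on every bucket, the error $\eta=\langle a,b-\hat b\rangle$ is the same for all of them.

By (8), there is $\theta\in\Theta$ with $|\theta+\eta|\le w$. A completion $a$ serving $\theta$ has $|\langle a,b\rangle|\le3w$. As $B^*$ is light,

$$|\langle a^\pm,b\rangle|\le3w+2\lambda\le\frac1{6c},\qquad z_{a^\pm}(b)\ge\frac12-\sigma-\lambda\ge\frac13 .$$

So both $a^+$ and $a^-$ satisfy (5). They have the same zero entries, hence a common functional $z$, and $\langle a^\pm,u\rangle=\langle a,u\rangle\ne0$. If both violated (6), then

$$\langle a^+,b\rangle z(u)=\langle a,u\rangle z(b)=\langle a^-,b\rangle z(u).$$

The middle term is nonzero, so $\langle a^+,b\rangle=\langle a^-,b\rangle$. But these two numbers differ by $2b(B^*)>0$. ∎

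## Appendix B

**Proof of Theorem 1:** *Necessity.* Suppose that $G$ is disconnected, and let $S$ be a component. The zero output is optimal both for the uniform distribution on $S$ and for the uniform distribution on its complement. Lemma 1(a) applies.

Suppose that $c>1$ and that $ij$ is not an edge. Consider $(e_i+e_j)/2\pm\eta(e_i-e_j)$ for small $\eta>0$. At both vectors, every machine on an edge incident to $i$ or $j$ is saturated in favor of that class. Every other machine outputs zero. Lemma 1(a) applies again.

*The complete graph.* Take $\Gamma_j=\{t:t_{ji}\ge0\text{ for all }i\ne j\}$. If $t$ is optimal for $p$, then $p_i>p_j$ implies $t_{ji}<0$, which gives condition (ii) of Lemma 1(b). Also $t\in\Gamma_j$ for every $j\in\arg\max p$, unless $p=(e_i+e_j)/2$ for some $i\ne j$. In that case $t\in\Gamma_i\cup\Gamma_j$. So condition (i) holds as well.

*Trees.* Let $c\le1$ and fix $x$. Put $q_l=(1-2p_l)_+$, and for each edge put

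$$r_{ij}=(1+\tau_{ij})q_i-(1-\tau_{ij})q_j .$$

Let $y$ be the returned class and $y^*$ a Bayes class. First assume that all $|\tau_{ij}|<1$, and normalize $v_y=\min_lv_l=1$. The common value $(1+\tau_{ij})v_i=(1-\tau_{ij})v_j$ is at least $1$, so $|q_i/v_i-q_j/v_j|\le|r_{ij}|$. Summing along the path from $y$ to $y^*$ gives

$$p_{y^*}-p_y\le q_y-q_{y^*}\le\sum_{ij\in\text{path}}|r_{ij}|.\tag{9}$$

The first inequality is immediate if $p_{y^*}\le1/2$ or $y=y^*$. Otherwise it follows from $p_{y^*}+p_y\le1$. Passing to the limit extends (9) to $|\tau_{ij}|\le1$.

Fix an edge. Write $s=p_i-p_j$, $z=1-p_i-p_j$, $\tau=\tau_{ij}$ and $g(t)=zt^2-2st$. Since $g$ is convex, clipping both an argument and a minimizer cannot increase the difference of their values. The conditional excess error of this machine is therefore at least $C_2c^2\varepsilon_{ij}$, where $\varepsilon_{ij}=g(\tau)-\min_{[-1,1]}g$.

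We claim that $r_{ij}^2\le4\varepsilon_{ij}$. If $p_i,p_j\le1/2$, then $|s|\le z$ and $r_{ij}=2(z\tau-s)$, so $r_{ij}^2=4z\varepsilon_{ij}$. If $p_i>1/2$, then $s>z$, $q_i=0$ and $q_j=z+s\le\min\{1,2s\}$. Hence

$$r_{ij}^2\le2s(1-\tau)^2\le2(1-\tau)\big(2s-z(1+\tau)\big)=2\varepsilon_{ij}.$$

The case $p_j>1/2$ is symmetric.

By (9) and Cauchy–Schwarz, $p_{y^*}-p_y\le2(D\sum_{ij}\varepsilon_{ij})^{1/2}$. Integration and Jensen's inequality give (3). Every connected graph contains a spanning tree, so the theorem follows. ∎

**Proof of Corollary 1:** Apply a union bound and (3) with $c=1/2$ and $D=2$. ∎

**Proof of Theorem 2:** *The bound $k-1$.* This is a case of [16], and we include the short argument. Let $t$ be optimal for the uniform vector $p$. If $|\mathcal A|\le k-2$, there is $u\ne0$ with $\sum_lu_l=0$ and $c\langle a,u\rangle=t_az_a(u)$ for all $a\in\mathcal A$. By (2), $t$ is optimal for $p\pm\eta u$ when $\eta>0$ is small. Lemma 1(a) shows that $\mathcal A$ is inconsistent. Together with Theorem 1, this settles $c\le1$. Assume $c>1$ from now on.

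*The quadratic lower bound.* By decreasing $\kappa$, we may assume $\min\{c,k\}\ge1000$. Put

$$n=\lfloor\min\{c,k\}/200\rfloor,\qquad H=n/\ln(2n).$$

It suffices to prove that $\mathcal A$ is inconsistent whenever

$$|\mathcal A|\le\frac{nH}{2(3+2\ln n)}.\tag{10}$$

Choose a uniform permutation $\pi$ of $[2n]$. Given $\pi$, choose the $h_l$, $l\le2n$, independently and uniformly from $\{1,\dots,\lceil H/\pi(l)\rceil\}$. Set $h_l=0$ for $l>2n$. Then

$$\|h\|_1\le2n+H(1+\ln(2n))\le4n .$$

Let $i=\pi^{-1}(2n)$ and $J=\pi^{-1}\{n,\dots,2n-1\}$. We have $|J|=n$, and $h=1$ on $J\cup\{i\}$.

Consider a machine $a$ with $s\ge1$ nonzero entries in $[2n]$, and let $r$ be the least value of $\pi$ on these entries. Then

$$P\{a_i\ne0\}=\frac s{2n},\qquad E[r\mid a_i\ne0]=\frac{2n}s .$$

The second identity holds because the other ranks form a uniform $(s-1)$-subset of $[2n-1]$.

Condition on $\pi$ and on all entries of $h$ except the one of rank $r$. Then $\langle a,h\rangle$ is uniform on $\lceil H/r\rceil\le n$ consecutive integers. The conditional mean of $1/\max\{1,|\langle a,h\rangle|\}$ is thus at most $(3+2\ln n)r/H$. By (10),

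$$E\sum_{a:\,a_i\ne0}\frac1{\max\{1,|\langle a,h\rangle|\}}\le\frac{|\mathcal A|(3+2\ln n)}H\le\frac n2 .$$

Fix an outcome for which the sum is at most $n/2$. Apply Proposition 1 to the pairs $(a|_J,\langle a,h\rangle)$ with $a_i\ne0$. It gives $j\in J$ and $\xi$, which we extend by zero outside $J$. The vector $g=h+\xi$ satisfies

$$g\ge0,\quad g_i=g_j=1,\quad\|g\|_1\le5n,\quad|\langle a,g\rangle|\ge1/32\ \text{ whenever }a_i=-a_j\ne0 .$$

Let $p\in\Delta$ be proportional to $g+T(e_i+e_j)$, with $T$ large. Its largest coordinates are exactly $i$ and $j$. There are three kinds of machines.

- If $a_i=-a_j\ne0$, the machine is saturated at $p$, because $c|\langle a,g\rangle|\ge c/32>5n\ge z_a(g)$.
- If $a_i+a_j\ne0$, it is saturated at $p$, because $c(T-5n)>T+5n$ for large $T$.
- If $a_i=a_j=0$, it is unaffected by moving mass between $i$ and $j$.

So, for small $\eta>0$, the vectors $p\pm\eta(e_i-e_j)$ have a common optimal output and different Bayes classes. By Lemma 1(a), $\mathcal A$ is inconsistent.

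*The upper bound.* Theorem 1 gives $L(k,c)\le\binom k2$. This also proves the second bound if $c>k$, or if Algorithm 2 returns the pair code. Otherwise take a code from Proposition 2. It contains $e_1,\dots,e_k$ and has at most $k+Kc^2\ln^6k$ machines. We verify the conditions of Lemma 1(b).

Let $\Gamma_j$ be the set of $t$ with the following two properties:

- $t$ is optimal for some $q\in\Delta$ with $j\in\arg\max q$;
- for every $i\ne j$, some machine has $a_i=-a_j\ne0$ and $a_it_a\le1/2$.

This set is closed, by (2) and the compactness of $\Delta$.

For condition (i), let $t$ be optimal for $q$, let $j\in\arg\max q$, and let $i\ne j$. If $q_i+q_j<1$, let $b$ be $q$ conditioned on the other classes. Proposition 2 with $u=e_i$ gives a machine satisfying (5). For this machine $z_a(q)>0$ and $c\langle a,q\rangle\le z_a(q)/2$, so $t_a\le1/2$.

If $q_i+q_j=1$, take any machine with $a_i=1$ and $a_j=-1$, which exists by Proposition 2. When $q_j>q_i$, it has $t_a=-1$. When $q_i=q_j=1/2$, it shows that $t\in\Gamma_j$ if $t_a\le0$, and that $t\in\Gamma_i$ otherwise. This proves (i).

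For condition (ii), let $t\in\Gamma_j$, with witness $q$. Suppose that $t$ is also optimal for some $p$ with $p_i>p_j$. The segment from $q$ to $p$ contains a point $\bar q$ with $\bar q_i=\bar q_j$, and $t$ is optimal for $\bar q$ by (2). Put $u=p-\bar q$, so that $u_i\ne u_j$.

If $\bar q_l<1/(c+1)$, then $t_{e_l}\in[0,1)$, and the equation $cp_l=t_{e_l}(1-p_l)$ forces $p_l=\bar q_l$. Thus

$$u_l=0\quad\text{whenever }\bar q_l<1/(c+1).\tag{11}$$

Suppose first that $\bar q_i+\bar q_j=1$. By (11), $p$ is supported on $\{i,j\}$. Every machine with $a_i=-a_j\ne0$ then has $a_it_a=1$, which contradicts $t\in\Gamma_j$.

Otherwise let $b$ be $\bar q$ conditioned on the classes other than $i$ and $j$. Since $b_l\ge\bar q_l$ for these classes, (11) shows that Proposition 2 applies to $b$ and $u$. For the machine it provides, (1) and (5) give

$$t_a=c\langle a,b\rangle/z_a(b)\in[-1/2,1/2].$$

Both $p$ and $\bar q$ therefore satisfy the equation $c\langle a,\cdot\rangle=t_az_a(\cdot)$. Subtracting gives $\langle a,u\rangle z_a(b)=\langle a,b\rangle z_a(u)$, which contradicts (6). Hence (ii) holds and the code is consistent. ∎

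**Proof of Corollary 2:** Substitute $c=k^\gamma$ in Theorem 2. ∎
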